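# Nash Equilibrium as a Necessary Outcome of Nonlinear No-Regret Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of no-regret learning algorithms is defined, indexed by a set $\Phi$ of possibly nonlinear maps on mixed actions and by a *speed*, which corresponds to the exponent of a learning rate. It is shown that in every finite two-player game, if $\Phi$ is rich enough and the two speeds differ, then the empirical distribution of play converges to the convex hull of the Nash equilibria, whichever algorithms in the class are used. This answers a question of Greenwald and Jafari, who asked whether nonlinear maps can lead to a solution concept tighter than correlated equilibrium. The conclusion fails with equal speeds, with linear maps, and with three players. The amount of nonlinearity required is also determined. For $m$ actions and small constant accuracy, sampling maps of degree $\Theta(\log m)$ are necessary and sufficient. Moreover, $\exp(O(m^2))$ maps and $O(m^2\log m)$ rounds suffice to bring the slower player to approximate Nash strategies, and in both bounds the exponent 2 is optimal.

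## 1 Introduction

Consider two agents who play the same game again and again, neither knowing the other's rewards. Each adopts a learning algorithm with a performance guarantee that holds whatever the other does. What can be deduced about their play from the guarantees alone?

If the guarantee is no-internal-regret, then play converges to the set of correlated equilibria [5, 11]. Greenwald and Jafari [10] placed this fact in a general framework, in which an agent compares its play with the image of that play under each map in a set $\Phi$. They proved that no set of linear maps gives a stronger guarantee than no-internal-regret, so that none forces Nash equilibrium. They closed by asking whether nonlinear maps might yield a tighter solution concept.

No-regret algorithms for nonlinear maps have since been constructed by Stoltz and Lugosi [20], Hazan and Kale [13], and Gordon, Greenwald, and Marks [9]. By themselves, however, such maps exclude no correlated equilibrium of a finite game. Zhang et al. [21] obtain refinements from maps that act on all the players' strategies at once, but the corresponding regret is minimized jointly, not by each player separately. Particular procedures do lead to Nash equilibrium, notably regret testing [6, 7] and responding to a common calibrated forecast [4, 16]. These results require every player to follow the prescribed procedure.

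In this article, we obtain Nash equilibrium from individual guarantees. Roughly, an algorithm has no regret *at speed* $\alpha$ if its mixed action travels a distance $O(T^\alpha)$ in $T$ rounds, and it has no regret on any set of rounds made up of substantially fewer than $T^\alpha$ intervals. Such algorithms exist for every speed and every set of continuous maps. When both players have no regret for all continuous maps, the possible limits of the empirical distribution are exactly

- the correlated equilibria, if the two speeds are equal;
- the convex combinations of Nash equilibria, if the two speeds differ.

In the second case the faster player needs only external regret, and may use ordinary gradient ascent. To our knowledge, this is the first regret criterion, attainable against arbitrary opponents, that forces play into the convex hull of the Nash equilibria in all two-player games.

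Two ideas behind this result are known. The first is that a fast learner best-responds to a slow one. Leslie and Collins [17] use it to prove convergence of a specific rule in several classes of games. It also appears in Mannor, Shamma, and Arslan [19], and in work on Stackelberg equilibrium [1, 23]. The second is that a nonlinear no-regret or calibrated learner, facing a fixed continuous reaction function, finds fixed points [4, 13]. Our opponent's reaction is neither continuous nor fixed, since ties may be broken in any history-dependent way. We handle this by decomposing the empirical distribution, using sampling in the manner of Lipton, Markakis, and Mehta [18].

The remainder of the article proceeds as follows. Section 2 collects the tools we need. Section 3 defines no-regret learning at a given speed and proves existence. Section 4 proves convergence to Nash equilibrium, and Section 5 shows that the hypotheses are needed. Section 6 bounds the number of maps and the number of rounds.

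## 2 Learning Algorithms

Consider an agent with a finite action set $A$, whose opponents have a finite joint action set $A'$. Its reward function $r:A\times A'\to[0,1]$ is extended to mixed actions by taking expectations. As in [10], a *learning algorithm* assigns a mixed action $q_t\in\Delta(A)$ to each history of joint actions before round $t$. Given the history, the players draw their actions independently. We write $\delta_a$ for the point mass at $a$, and $z_T$ for the empirical distribution of the first $T$ joint actions.

We use three standard facts (see Cesa-Bianchi and Lugosi [2]).

First, the average of $n$ martingale differences in $[-2,2]$ exceeds $\epsilon$ with probability at most $e^{-n\epsilon^2/8}$ (Azuma's inequality). In particular, such averages tend to zero almost surely.

Second, if $\hat q$ is the empirical distribution of $d$ independent draws from $q$, and $u_1,\dots,u_N\in[0,1]^A$, then

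$$\mathbb E\max_j\, u_j\cdot(\hat q-q)\le\sqrt{\frac{\ln N}{2d}} \tag{1}$$

Third, given $N$ experts with gains in $[0,1]$ and a horizon $K$, the exponential weights rule chooses weights from past gains so that, on every sequence, its average gain is at least that of the best expert minus $\sqrt{\ln N/(2K)}$.

The next lemma is the fixed point construction of [10], in the form developed in [9, 13, 20].

**Lemma 1.** *Let $\phi_1,\dots,\phi_N:\Delta(A)\to\Delta(A)$ be continuous, and let $K\ge1$. There is a rule that chooses $q_k$ from $u_1,\dots,u_{k-1}$ such that, for all $u_1,\dots,u_K\in[0,1]^A$ and all $j$,*

$$\frac1K\sum_{k=1}^K u_k\cdot(\phi_j(q_k)-q_k)\le\sqrt{\frac{\ln N}{2K}}$$

*Proof.* Run exponential weights, giving expert $j$ the gain $u_k\cdot\phi_j(q_k)$ at step $k$. Given the weights $w_k$, let $q_k$ be a fixed point of $\sum_j w_{k,j}\phi_j$, which exists by Brouwer's theorem. The weighted gain at step $k$ is then $u_k\cdot q_k$. ∎

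## 3 No-Regret Learning

Let $\Phi_{\rm C}$ be the set of all continuous maps $\Delta(A)\to\Delta(A)$. The following polynomial maps will suffice for our purposes.

**Definition 1.** *Given $f:A^d\to A$, the* sampling map *of degree $d$ defined by $f$ is*

$$\phi_f(q)=\sum_{\sigma\in A^d}q(\sigma_1)\cdots q(\sigma_d)\,\delta_{f(\sigma)}$$

*The finite set of these maps is denoted $\Phi_d$, and $\Phi_\infty=\bigcup_d\Phi_d$.*

In words, $\phi_f$ draws $d$ independent actions from $q$ and plays a function of them. Thus $\Phi_0$ consists of the constant maps, and gives external regret. The set $\Phi_1$ consists of the elementary matrices of [10], and is equivalent to internal regret. We use the same symbols for every player's action set.

For $\phi\in\Phi_{\rm C}$, the regret in round $t$ is $\rho_t(\phi)=r(\phi(q_t),a'_t)-r(q_t,a'_t)$. The map is applied to the mixed action, since its nonlinearity would otherwise be invisible. Define

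$$M_T=\sum_{t<T}\|q_{t+1}-q_t\|_1,\qquad R_T(\phi,k)=\max_J\sum_{t\in J}\rho_t(\phi)$$

where $J$ ranges over unions of at most $k$ intervals in $\{1,\dots,T\}$, including the empty set. We call $M_T$ the *movement*. The quantity $R_T$ is a form of tracking, or adaptive, regret [14, 15].

**Definition 2.** *Let $\emptyset\ne\Phi\subseteq\Phi_{\rm C}$ and $0<\alpha<1$. A learning algorithm is* $\Phi$-no-regret at speed $\alpha$ *iff, against any learning algorithms of the opponents, almost surely:*

1. *$M_T=O(T^\alpha)$;*
2. *$R_T(\phi,T^\beta)=o(T)$, for all $\phi\in\Phi$ and all $0\le\beta<\alpha$.*

Taking $\beta=0$ shows that such an algorithm has no $\Phi$-regret in the usual sense. Zinkevich's gradient ascent [22] is a familiar example.

**Proposition 1.** *Projected gradient ascent with step size $\eta_t=t^{\alpha-1}$ is $\Phi_0$-no-regret at speed $\alpha$.*

*Proof.* Here $q_{t+1}$ is the Euclidean projection of $q_t+\eta_tr(\cdot,a'_t)$ onto $\Delta(A)$. Hence $\|q_{t+1}-q_t\|_1\le|A|\eta_t$, which gives the first condition. If $\phi$ is the constant map $\delta_a$, then nonexpansiveness of the projection gives

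$$\rho_t(\phi)\le\frac{\|q_t-\delta_a\|_2^2-\|q_{t+1}-\delta_a\|_2^2}{2\eta_t}+\frac{|A|\eta_t}{2}$$

Squared distances are at most 2 and $\eta_t$ decreases, so the first term sums to at most $1/\eta_T$ on any interval in $\{1,\dots,T\}$. Therefore $R_T(\phi,T^\beta)\le T^{\beta+1-\alpha}+O(T^\alpha)=o(T)$. ∎

For general $\Phi$, we divide time as follows. *Stage* $s\ge1$ consists of the rounds $2^s\le t<2^{s+1}$. It is cut into $2^{\lfloor\alpha s\rfloor}$ equal intervals, called *$\alpha$-blocks*. Consecutive groups of $s^2$ blocks form *complete $\alpha$-windows*, and any blocks left over form one incomplete window. If $\alpha\le\alpha'$, then the $\alpha'$-blocks refine the $\alpha$-blocks. Since $\Phi_{\rm C}$ is separable in the uniform norm, we may fix a sequence $\phi_1,\phi_2,\dots$ dense in $\Phi$.

**Lemma 2.** *Suppose that, along every history, an algorithm's mixed action is constant on $\alpha$-blocks, and in each stage $s$ all complete windows but at most one have average regret at most $2s^{-1/4}$ for each of $\phi_1,\dots,\phi_s$. Then the algorithm is $\Phi$-no-regret at speed $\alpha$.*

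*Proof.* Only $O(T^\alpha)$ blocks meet $\{1,\dots,T\}$, so $M_T=O(T^\alpha)$. Every window that meets this set has length at most $L=2T^{1-\alpha}\log_2^2T$.

Fix $j$ and $\beta<\alpha$, and let $J$ be a union of at most $T^\beta$ intervals. At most $2T^\beta$ windows meet $J$ without lying inside it. At most two windows per stage are incomplete or exceptional. Fewer than $2^j$ rounds precede stage $j$. The hypothesis applies to all other windows that meet $J$, so

$$R_T(\phi_j,T^\beta)\le 2^j+(2T^\beta+2\log_2T)L+\sum_{1\le s\le\log_2T}2s^{-1/4}2^s=o(T)$$

Finally, $|R_T(\phi,k)-R_T(\phi_j,k)|\le T\sup_q\|\phi(q)-\phi_j(q)\|_1$, so the conclusion extends to all $\phi\in\Phi$. ∎

**Theorem 1.** *For every nonempty $\Phi\subseteq\Phi_{\rm C}$ and every $0<\alpha<1$, there is a learning algorithm that is $\Phi$-no-regret at speed $\alpha$. It does not depend on the opponents' rewards.*

*Proof.* In each complete window of stage $s$, start the rule of Lemma 1 afresh, with $K=s^2$ and the maps $\phi_1,\dots,\phi_s$. Play its $k$th output throughout the $k$th block, and let $u_k$ be the average of $r(\cdot,a'_t)$ over that block. In all other rounds, play a fixed action. The average regret in a complete window is at most $\sqrt{\ln s/(2s^2)}\le s^{-1/4}$, so Lemma 2 applies. ∎

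## 4 Nash Equilibrium

Consider a two-player game with action sets $A$ and $B$, each of size at most $m$, where $m\ge2$. The rewards are $r_1,r_2:A\times B\to[0,1]$. In round $t$ the mixed actions are $x_t,y_t$ and the realized actions are $a_t,b_t$. Define

$$g_1(x,y)=\max_a r_1(a,y)-r_1(x,y),\qquad g_2(x,y)=\max_b r_2(x,b)-r_2(x,y)$$

The *gap* $g=g_1+g_2$ vanishes exactly at Nash equilibria. It is 2-Lipschitz in each argument, in the norm $\|\cdot\|_1$. Let $\mathcal N$ be the convex hull of the product distributions $x\otimes y$ with $g(x,y)=0$.

We use two measures of closeness to equilibrium:

$$D(z)=\min_\nu\Big\{\|z-\mathbb E_\nu[x\otimes y]\|_1+\mathbb E_\nu\,g(x,y)\Big\},\qquad V(x)=\min_y g(x,y)$$

Here $\nu$ ranges over finitely supported distributions on $\Delta(A)\times\Delta(B)$. The first minimum is attained, because the convex hull of the points $(x\otimes y,g(x,y))$ is compact. The function $D$ is 1-Lipschitz and vanishes exactly on $\mathcal N$. The function $V$ is 2-Lipschitz and vanishes exactly on the *Nash strategies* of player 1, that is, the first components of Nash equilibria.

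Given a sequence $(x_t,b_t)_{t\le T}$ and a finite set of maps $\Phi$, write

$$\bar\rho_T(\Phi)=\max_{\phi\in\Phi}\frac1T\sum_{t=1}^T\big(r_1(\phi(x_t),b_t)-r_1(x_t,b_t)\big),\qquad \gamma_T=\frac1T\sum_{t=1}^Tg_2(x_t,b_t)$$

$$\tilde z_T=\frac1T\sum_{t=1}^Tx_t\otimes\delta_{b_t},\qquad \bar V_T=\frac1T\sum_{t=1}^TV(x_t)$$

In actual play, $z_T-\tilde z_T$ is an average of martingale differences, and so tends to zero almost surely.

The proof has two steps. The first uses only the difference in speeds.

**Lemma 3.** *If the movement of player 1 is almost surely $O(T^{\alpha_1})$, and player 2 is $\Phi_0$-no-regret at speed $\alpha_2>\alpha_1>0$, then $\gamma_T\to0$ almost surely.*

*Proof.* Fix $\epsilon>0$ and $\alpha_1<\beta<\alpha_2$. Divide time into phases, starting a new phase whenever $x_t$ is at distance more than $\epsilon$ from its value at the start of the current phase. At most $1+M_T/\epsilon$ phases begin by round $T$, and this is eventually less than $T^\beta$.

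Let $b^*_t$ be the first best response, in a fixed ordering of $B$, to the initial mixed action of the phase containing $t$. Then $b_t^*$ is determined by the history before round $t$, and

$$g_2(x_t,b_t)\le r_2(x_t,b^*_t)-r_2(x_t,b_t)+2\epsilon \tag{2}$$

For large $T$, each set $\{t\le T:b^*_t=b\}$ is a union of at most $T^\beta$ intervals. Summing player 2's guarantee over $b\in B$ gives

$$\sum_{t=1}^T\big(r_2(a_t,b^*_t)-r_2(a_t,y_t)\big)\le o(T) \tag{3}$$

Given the history, the summand in (3) has the same expectation as $r_2(x_t,b^*_t)-r_2(x_t,b_t)$. Their difference therefore averages to zero almost surely. By (2), $\limsup\gamma_T\le2\epsilon$. Now let $\epsilon$ tend to zero along a sequence. ∎

The second step uses only the nonlinear maps. It holds for every sequence, however player 2 breaks ties.

**Lemma 4.** *For every sequence $(x_t,b_t)_{t\le T}$ and every $d\ge1$, the distribution $\tilde z_T$ is a mixture of product distributions whose average gap is at most*

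$$e_T=\bar\rho_T(\Phi_d)+\gamma_T+\sqrt{\frac{\ln m}{2d}}$$

*In particular, $D(\tilde z_T)\le e_T$. Moreover, $\bar V_T\le e_T+2\sqrt{m/d}$.*

*Proof.* Choose $\tau$ uniformly from $\{1,\dots,T\}$, and let $\sigma\in A^d$ consist of $d$ independent draws from $x_\tau$. Let $\hat x$ be the empirical distribution of $\sigma$, and let $\hat y$ be the conditional distribution of $b_\tau$ given $\sigma$. Both are functions of $\sigma$. Conditioning first on $\tau$ and then on $\sigma$,

$$\tilde z_T=\mathbb E[x_\tau\otimes\delta_{b_\tau}]=\mathbb E[\hat x\otimes\delta_{b_\tau}]=\mathbb E[\hat x\otimes\hat y] \tag{4}$$

It follows that $\mathbb E\,r_i(\hat x,\hat y)=\mathbb E\,r_i(x_\tau,b_\tau)$ for $i=1,2$.

Let $f(\sigma)$ be a best response of player 1 to $\hat y$, with $f$ arbitrary on samples of probability zero. Then

$$\begin{aligned}\mathbb E\,g_1(\hat x,\hat y)&=\mathbb E\,r_1(f(\sigma),b_\tau)-\mathbb E\,r_1(x_\tau,b_\tau)\\&=\mathbb E\big[r_1(\phi_f(x_\tau),b_\tau)-r_1(x_\tau,b_\tau)\big]\le\bar\rho_T(\Phi_d)\end{aligned}$$

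For player 2, inequality (1), applied conditionally on $\tau$, gives

$$\mathbb E\,g_2(\hat x,\hat y)=\mathbb E\max_b r_2(\hat x,b)-\mathbb E\,r_2(x_\tau,b_\tau)\le\gamma_T+\sqrt{\frac{\ln m}{2d}}$$

Thus (4) is the required mixture. Finally, $V(x_\tau)\le g(\hat x,\hat y)+2\|\hat x-x_\tau\|_1$, and $\mathbb E\|\hat x-x_\tau\|_1\le(m\,\mathbb E\|\hat x-x_\tau\|_2^2)^{1/2}\le\sqrt{m/d}$. ∎

**Theorem 2.** *In a two-player game, let player 1 be $\Phi_d$-no-regret at speed $\alpha_1$, and let player 2 be $\Phi_0$-no-regret at speed $\alpha_2>\alpha_1$. Then, almost surely:*

1. *If $1\le d<\infty$, then $\limsup_TD(z_T)\le\sqrt{\ln m/(2d)}$.*
2. *If $d=\infty$, then $z_T$ converges to the set $\mathcal N$. In addition, for every $\epsilon>0$, the fraction of rounds in which $x_t$ lies within $\epsilon$ of a Nash strategy tends to one.*

*Proof.* For finite $d$, the set $\Phi_d$ is finite, so $\limsup\bar\rho_T(\Phi_d)\le0$. The first claim follows from Lemmas 3 and 4, since $z_T-\tilde z_T\to0$.

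If $d=\infty$, Lemma 4 applies with every finite degree. Hence $D(z_T)\to0$ and $\bar V_T\to0$. By compactness, each of $D$ and $V$ is bounded away from zero outside any neighborhood of its zero set. This gives the second claim. ∎

In particular, in a game with a unique Nash equilibrium, the empirical distribution converges to that equilibrium.

The proof uses less than the theorem assumes. Player 1 needs only to have no regret in the usual sense, and the movement of player 2 need not be bounded. Nor do powers of $T$ matter. It is enough that, for some sequence $k_T\to\infty$, player 1 has movement $o(k_T)$ and player 2 has no external regret on unions of $k_T$ intervals.

## 5 Necessity of the Hypotheses

In this section, we show that Theorem 2 requires different speeds, maps of high degree, and two players. Our examples must be algorithms that have no regret against *all* opponents. Following Brown, Schneider, and Vodrahalli [1], we obtain them by letting each player follow a plan, and fall back on a safe rule if regret appears.

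**Lemma 5.** *In an $n$-player game, give each player $i$ a set of maps $\Phi^i$, a speed $\alpha_i$, and a learning algorithm, called its* plan*, that is constant on $\alpha_i$-blocks. Suppose the following holds for all large $s$. Whenever all players follow their plans throughout stage $s$, after any history, the average of*

$$r_i(\phi(q_{i,t}),q_{-i,t})-r_i(q_{i,t},q_{-i,t}) \tag{5}$$

*over each complete $\alpha_i$-window is at most $s^{-1/4}$, for all $i$ and all $\phi\in\Phi^i$. Then there are algorithms, the $i$th being $\Phi^i$-no-regret at speed $\alpha_i$, which when used together almost surely agree with the plans from some round on.*

*Proof.* Player $i$ begins each stage $s$ by following its plan. It raises an *alarm* at the end of a complete window if its average regret in that window exceeds $2s^{-1/4}$ for one of the first $s$ maps of its dense sequence. It then uses the algorithm of Theorem 1 for the rest of the stage. By Lemma 2, this algorithm is $\Phi^i$-no-regret at speed $\alpha_i$.

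Until the first alarm in a stage, everyone follows the plans. So the probability of an alarm can be computed as if they did so throughout the stage. In that case (5) is the conditional expectation of $\rho_t(\phi)$. A complete window has at least $s^2$ rounds, so by Azuma's inequality a given player, window, and map cause an alarm with probability at most $e^{-s^{3/2}/8}$, for large $s$. There are at most $ns2^s$ such triples. By the Borel–Cantelli lemma, only finitely many alarms occur. ∎

**Corollary 1.** *In a two-player game, let $\alpha_1\le\alpha_2$. Let $\mu$ be a finitely supported distribution on $\Delta(A)\times\Delta(B)$ with $\mathbb E_\mu r_1(\phi(x),y)\le\mathbb E_\mu r_1(x,y)$ for all $\phi\in\Phi^1$. Suppose either that $g_2=0$ on the support of $\mu$, or that $\alpha_1=\alpha_2$ and the analogous inequalities hold for player 2 and $\Phi^2$. Then there are algorithms, $\Phi^i$-no-regret at speed $\alpha_i$ for $i=1,2$, under which $z_T\to\mathbb E_\mu[x\otimes y]$ almost surely.*

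*Proof.* Let the plans follow a fixed schedule of pairs from the support of $\mu$, one pair per $\alpha_1$-block. In each complete $\alpha_1$-window of stage $s$, give each pair $(x,y)$ a number of blocks within one of $s^2\mu(x,y)$. The frequencies in the window are then within $O(s^{-2})$ of $\mu$.

This verifies the hypothesis of Lemma 5 for player 1, and for player 2 in the second case. In the first case, (5) is never positive for player 2. All but $o(T)$ of the first $T$ rounds lie in complete windows that end by round $T$. So the average of $x_t\otimes y_t$ tends to $\mathbb E_\mu[x\otimes y]$, and $z_T$ differs from it by an average of martingale differences. ∎

We can now describe the outcomes of nonlinear no-regret learning exactly.

**Theorem 3.** *In a two-player game, let $\Phi_\infty\subseteq\Phi^i\subseteq\Phi_{\rm C}$ for $i=1,2$. Let $Z=\mathcal N$ if $\alpha_1\ne\alpha_2$, and let $Z$ be the set of correlated equilibria if $\alpha_1=\alpha_2$. Whenever each player $i$ is $\Phi^i$-no-regret at speed $\alpha_i$, the empirical distribution converges to $Z$ almost surely. Conversely, every point of $Z$ is the almost sure limit under some such pair of algorithms.*

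*Proof.* If the speeds differ, we may assume $\alpha_1<\alpha_2$. Convergence is Theorem 2. For the converse, apply Corollary 1 to a finite mixture of Nash equilibria.

Suppose the speeds are equal. For $f:A\to A$, player 1's average regret for $\phi_f$ is its gain from applying $f$ to the distribution $\tilde z_T$. Hence it gains nothing from $f$ at any limit point of $z_T$. The same holds for player 2, so every limit point is a correlated equilibrium.

Conversely, regard a correlated equilibrium as a distribution $\mu$ on pairs $(\delta_a,\delta_b)$. On these pairs, any map $\phi$ merely replaces the recommended action $a$ by the lottery $\phi(\delta_a)$, which is not profitable. So Corollary 1 applies. ∎

Next, we show that the logarithmic degree in Theorem 2 is necessary. The case $d=1$ shows that different speeds do not suffice with linear maps.

**Proposition 2.** *For every $d\ge0$ there is a game with at most $4^{d+2}$ actions per player with the following property. For all $\alpha_1<\alpha_2$, there is a $\Phi_d$-no-regret algorithm at speed $\alpha_1$ for player 1, and a $\Phi_{\rm C}$-no-regret algorithm at speed $\alpha_2$ for player 2, under which $\lim_TD(z_T)\ge1/20$ almost surely.*

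*Proof.* Work in $\mathbb F_2^{d+2}$, and call a linear subspace of codimension one a hyperplane. Player 1 either chooses a point or guesses a hyperplane. Player 2 chooses either a hyperplane or a subspace of codimension two.

- Player 1 receives $1/2$ for a point, and 1 for guessing the hyperplane that player 2 chose.
- Player 2 receives $1/2$ for a hyperplane containing player 1's point, and 1 for a subspace of codimension two containing it.
- All other rewards are zero.

Let $\mu$ select a uniformly random hyperplane $h$ and output $(x_h,\delta_h)$, where $x_h$ is uniform on the points of $h$. Then $h$ is a best response to $x_h$, since a subspace of codimension two contains at most half of $h$.

Given $d$ draws from $x_h$, the hyperplane $h$ is uniform among those containing the draws, and there are at least three of these. So a guess earns at most $1/3$ in expectation, and no map in $\Phi_d$ is profitable. By Corollary 1, $z=\mathbb E[x_h\otimes\delta_h]$ is a limit of play. It is supported on the event $E$ that player 1 chooses a point and player 2 a hyperplane containing it.

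Now fix any $(x,y)$. Let $p$ be the probability that $E$ fails under $x\otimes y$, and put $\theta=p/2+g(x,y)$. We claim that $\theta\ge1/20$, and may assume $\theta<1/2$.

Both players receive $1/2$ on $E$, so no action of either player earns more than $1/2+\theta$ against the other's mixed action. Hence $y(h)\le1/2+\theta$ for every hyperplane $h$, and $x(h\cap h')\le1/2+\theta$ for all distinct hyperplanes $h,h'$. Here $x(S)$ is the probability of choosing a point of $S$.

By the second inequality, at most one hyperplane satisfies $1-x(h)<(1/2-\theta)/2$. By the first, $y$ puts mass at least $1/2-\theta$ on the other actions. Given any of those actions, $E$ fails with probability at least $(1/2-\theta)/2$. Therefore

$$2\theta\ge p\ge\tfrac12(\tfrac12-\theta)^2\ge\tfrac12(\tfrac14-\theta)$$

which proves the claim. For any mixture $\nu$, we have $\|z-\mathbb E_\nu[x\otimes y]\|_1\ge\mathbb E_\nu\,p$. Thus $D(z)\ge\min_\nu\mathbb E_\nu\,\theta\ge1/20$. ∎

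With three players, the obstacle does not depend on how regret is defined. Two of the players can stay away from Nash equilibrium while best-responding in every round.

**Proposition 3.** *There is a three-player game with two actions per player for which the following hold.*

1. *For every learning algorithm of player 1, there are algorithms for players 2 and 3 that best-respond to the others' mixed actions in every round, and keep $z_T$ at $\ell_1$-distance at least 1 from the convex hull of the Nash equilibria.*
2. *If $\alpha_1\le\min(\alpha_2,\alpha_3)$, there are $\Phi_{\rm C}$-no-regret algorithms at these speeds under which the lower limit of this distance is almost surely at least 1.*

*Proof.* Let the actions be 0 and 1, and let

$$r_1=\mathbf 1_{a_1\ne a_2},\qquad r_2=\tfrac23\mathbf 1_{a_2=a_1}+\tfrac13\mathbf 1_{a_2=a_3},\qquad r_3=\mathbf 1_{a_3=a_2}$$

Suppose that in a Nash equilibrium player 2 favors one action. Then player 1 surely plays the other action, and player 2 strictly prefers to match player 1, a contradiction. So player 2 mixes equally in every Nash equilibrium. The event $a_2=a_3$ therefore has probability $1/2$ throughout the convex hull.

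Let $p_t$ be the probability that player 1's algorithm assigns to action 1. Let players 2 and 3 both play $c_t$, where $c_0=0$ and

$$c_t=\begin{cases}1&\text{if }p_t>3/4\\0&\text{if }p_t<1/4\\c_{t-1}&\text{otherwise}\end{cases}$$

Player 3 best-responds. So does player 2, because player 1 plays $c_t$ with probability at least $1/4$, so that $c_t$ earns at least $\frac23\cdot\frac14+\frac13=\frac12$. Since $a_2=a_3$ in every round, the first claim follows.

For the second claim, let player 1's plan be the algorithm of Theorem 1, and let the other two plans be as above. All three are constant on $\alpha_1$-blocks. The plans of players 2 and 3 are pure, so for player 1 the quantity (5) equals $\rho_t(\phi)$. Its window averages are at most $s^{-1/4}$ for $\phi_1,\dots,\phi_s$, which are the only maps used in stage $s$ of the proof of Lemma 5. For players 2 and 3, (5) is never positive. That proof therefore yields the required algorithms. ∎

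Since the players can be relabeled, no assignment of speeds forces Nash equilibrium in all three-player games.

## 6 Rates of Convergence

Accuracy $\epsilon$ in Lemma 4 calls for degree $d$ of order $\epsilon^{-2}\ln m$. Since $\ln|\Phi_d|$ can then be superpolynomial in $m$, Lemma 1 gives only a quasi-polynomial bound on the number of rounds. A much smaller set of maps has the same effect.

**Theorem 4.** *Let $0<\epsilon\le1$. There is a set $\Psi\subseteq\Phi_{\rm C}$ of at most $(15/\epsilon)^{3m^2}$ maps, independent of the rewards, such that for all $r_1,r_2$ and every sequence $(x_t,b_t)_{t\le T}$,*

$$\max\{D(\tilde z_T),\bar V_T\}\le\bar\rho_T(\Psi)+\gamma_T+\epsilon \tag{6}$$

*Proof.* Let $W\in[-1,1]^{A\times B}$, extended bilinearly to mixed actions. Since $\|z\|_1=\max_WW\cdot z$, the minimax theorem gives

$$D(z)=\max_W\Big\{W\cdot z+\min_{x,y}\big(g(x,y)-W(x,y)\big)\Big\} \tag{7}$$

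For each triple $\omega=(r_1,r_2,W)$, define

$$H_\omega(x,x',y)=r_1(x',y)-r_1(x,y)+\max_br_2(x,b)-r_2(x,y)-W(x,y)$$

For fixed $x$, this function is affine in each of $x'$ and $y$. By the minimax theorem again,

$$v_\omega(x):=\max_{x'}\min_yH_\omega(x,x',y)=\min_y\big(g(x,y)-W(x,y)\big)$$

Let $\eta=1/\lceil6/\epsilon\rceil$, and let $\psi_\omega(x)$ be the maximizer over $x'\in\Delta(A)$ of $\min_yH_\omega(x,x',y)-\eta\|x'\|_2^2$. This objective is jointly continuous and strictly concave in $x'$, so $\psi_\omega$ is well defined and continuous. Since $\|x'\|_2\le1$, we have $H_\omega(x,\psi_\omega(x),y)\ge v_\omega(x)-\eta$ for all $x$ and $y$.

Let $\Psi$ consist of the maps $\psi_\omega$ for which all entries of $\omega$ are multiples of $\eta$. There are at most $(2/\eta+1)^{3m^2}\le(15/\epsilon)^{3m^2}$ of them.

Every $\omega$ lies within $\eta/2$, entrywise, of such a triple $\omega'$. Each of the five terms of $H$ then changes by at most $\eta/2$, so $H$ and $v$ each change by at most $5\eta/2$. Hence, for all $x$ and $y$,

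$$H_\omega(x,\psi_{\omega'}(x),y)\ge v_\omega(x)-6\eta\ge v_\omega(x)-\epsilon$$

Take $r_1,r_2$ to be the true rewards, set $(x,y)=(x_t,\delta_{b_t})$, and average over $t$:

$$W\cdot\tilde z_T+\frac1T\sum_{t=1}^Tv_\omega(x_t)\le\bar\rho_T(\Psi)+\gamma_T+\epsilon$$

For $W=0$, the left side is $\bar V_T$. For general $W$, it is at least the expression in braces in (7) at $z=\tilde z_T$. Maximizing over $W$ completes the proof. ∎

**Corollary 2.** *Let $T=KL$, where $K=\lceil3m^2\ln(15/\epsilon)/(2\epsilon^2)\rceil$ and $L=\lceil\ln m/(2\epsilon^2)\rceil$, and divide the rounds into $K$ intervals of length $L$. Suppose that player 1's mixed action is constant on each interval and $\bar\rho_T(\Psi)\le\epsilon$, and that player 2's average external regret on each interval is at most $\epsilon$. Then*

$$\mathbb E\,\bar V_T\le3\epsilon,\qquad\mathbb E\,D(z_T)\le4\epsilon$$

*Each player can meet its requirement on every history, knowing only its own rewards.*

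*Proof.* Player 1 can apply Lemma 1, with one step per interval. Player 2 can restart exponential weights in each interval.

In any interval, let $b^*$ be a best response to player 1's mixed action. Player 2's regret for $b^*$ in round $t$ has the same expectation as $g_2(x_t,b_t)$. So $\mathbb E\gamma_T\le\epsilon$, and the right side of (6) has expectation at most $3\epsilon$.

Finally, the martingale differences $(\delta_{a_t}-x_t)\otimes\delta_{b_t}$ have mean squared Euclidean norm at most 1. Hence $\mathbb E\|z_T-\tilde z_T\|_1\le m/\sqrt T\le\epsilon$. ∎

For constant $\epsilon$, this takes $O(m^2\log m)$ rounds. The bound counts rounds, not computation. Player 1 must find fixed points of nonlinear maps, as one expects from the hardness of computing Nash equilibria [3].

To show that these bounds are nearly optimal, we use the connection between learning and communication [12], together with the following result [8].

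**Theorem 5 (Göös and Rubinstein, 2018).** *There is a constant $\epsilon_1>0$ such that two parties, each holding one reward matrix of an $m\times m$ game, need $m^{2-o(1)}$ bits of bounded-error randomized communication to find $(x,y)$ with $g_1(x,y),g_2(x,y)\le\epsilon_1$.*

**Theorem 6.** *There is a constant $\epsilon>0$ for which the following hold.*

1. *If two learning algorithms, each depending only on its own player's rewards, achieve $\mathbb E\bar V_T\le3\epsilon$ in every $m\times m$ game, then $T\ge m^{2-o(1)}$.*
2. *If a finite set $\Psi\subseteq\Phi_{\rm C}$ satisfies (6) for all $m\times m$ games and all sequences, then $\ln|\Psi|\ge m^{2-o(1)}$.*

*Proof.* Let $\epsilon=\epsilon_1/17$. Suppose that after $c$ bits of communication, party 1 holds a mixed action $x$ with $\mathbb EV(x)\le3\epsilon$. With probability at least $2/3$, $V(x)\le9\epsilon$. The parties continue as follows.

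Party 1 sends a rounded $x'$ with $\|x'-x\|_1\le\epsilon$, so that $V(x')\le11\epsilon$. Party 2 replies with the numbers $r_2(x',b)$, each to within $\epsilon$. Party 1 now knows $g(x',\cdot)$ to within $2\epsilon$, and so can find $y$ with $g(x',y)\le15\epsilon$. It sends a rounded $y'$ with $\|y'-y\|_1\le\epsilon$, and $g(x',y')\le17\epsilon$.

These messages use $O(m\log m)$ bits. By Theorem 5, $c\ge m^{2-o(1)}$.

For the first claim, the parties simulate play using $c=O(T\log m)$ bits, and take $x=x_t$ for a uniformly random $t\le T$.

For the second claim, party 1 runs the rule of Lemma 1 on $\Psi$ for $K=1+\lfloor\ln|\Psi|/(2\epsilon^2)\rfloor$ steps. At step $k$, it sends $d=\lceil\ln m/(2\epsilon^2)\rceil$ draws from $x_k$. Party 2 returns a best response $b_k$ to their empirical distribution $\hat x$, and party 1 sets $u_k=r_1(\cdot,b_k)$. Then $\bar\rho_K(\Psi)\le\epsilon$. Given $x_k$, we have $\max_br_2(x_k,b)\le\mathbb E\,r_2(\hat x,b_k)$, so by (1),

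$$\mathbb E\,g_2(x_k,b_k)\le\mathbb E\big[r_2(\hat x,b_k)-r_2(x_k,b_k)\big]\le\epsilon$$

Now (6) gives $\mathbb E\bar V_K\le3\epsilon$. Taking $x=x_k$ for a uniformly random $k$, the cost is $c=O((1+\ln|\Psi|)\log^2m)$ bits, and the claim follows. ∎

## 7 Conclusion

In this article, we showed that nonlinear maps do lead to a tighter solution concept than correlated equilibrium, provided the players learn at different speeds. The sequence that begins with external regret and internal regret continues through the sampling maps of higher degree. In two-player games it ends at the convex hull of the Nash equilibria, which is the smallest convex solution concept containing them all.

Two limitations are inherent. The result does not extend to three players, and the slower player's computation cannot be efficient in general unless approximate Nash equilibria can be computed efficiently. It would be interesting to know how far correlated equilibrium can be tightened using only maps whose mixtures have easily computed fixed points, and to find the optimal dependence on $\epsilon$ in Corollary 2.
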